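# From Feasible Policies to Tight Certificates

Claude

*Autonomous unpublished manuscript*

### Dual Gaps and Simulation Cost for Constrained Dynamic Portfolios with Bounded Relative Risk Aversion above One

**Abstract.** A primal–dual bracket is informative only if the dual is tight. We show that the deployed policy supplies a tight dual. Suppose attainable wealths form a convex set and relative risk aversion lies in $[1,\gamma]$. The numéraire portfolio under the policy's marginal-utility measure, whenever it exists, defines a deflator whose residual is at most $\gamma$ times the true loss. The factor is sharp for this deflator and does not depend on the market or the policy.

We then determine, up to logarithms, the worst-case cost of constant-factor certification from a restartable simulator. Take a frictionless market with $K$ dates, $n$ risky assets, compact convex constraints and arbitrary path dependence. Let relative risk aversion lie in $[\gamma_0,\gamma]$ with $\gamma_0>1$, and let the policy's weight $XU'(X)$ have a known bound equal to $b$ times its mean. Then $\widetilde O(bnK^2/\varepsilon)$ calls bound the normalized loss up to an additive $\varepsilon$ and a factor depending only on $\gamma_0,\gamma$. For $n\gtrsim\log(K/\varepsilon)$ and a suitable constraint polytope, every constant factor requires $\Omega(bnK^2/\varepsilon)$ calls. For power utility with risk aversion below one, the worst-case cost is exponential in $K$.

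## 1. Introduction

Numerical portfolio policies are commonly validated by duality. A feasible terminal wealth $X$ has value $J(X)$, and a deflator gives an upper bound $D$ on the optimum $V^\star$. The residual $\mathcal R=D-J(X)$ therefore dominates the loss $G=V^\star-J(X)$. Huh (2026) converts this residual into a region for the optimal policy and into tests for binding constraints.

A large residual is ambiguous, because either the policy or the dual may be at fault. In Huh's experiments with an exact dual, certified radii exceed true errors by a factor of at most $1.023$. With learned state-dependent duals for $20$ and $50$ assets, the factors are $28.5$ and $44.8$. That paper identifies dual tightness as the main obstacle and leaves it open. We address the two questions behind it:

$$
\text{given a feasible policy,}\qquad
\begin{cases}
\text{can one construct a dual with }\mathcal R\le\text{const}\cdot G\,?\\
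\text{how much simulation does a certificate of this quality require?}
\end{cases}
$$

Both answers use one change of measure. Weight each scenario by $XU'(X)$, the marginal value of a proportional gain in that scenario, and normalize to a probability $\mathbb Q$. In a frictionless market the log-optimal portfolio under $\mathbb Q$ is myopic. Computing it requires conditional expectations under the deployed policy, but no optimal continuation value. When relative risk aversion lies in $[1,\gamma]$, the associated deflator satisfies

$$
G\le\mathcal R\le\gamma G .
$$

Any radius proportional to $\sqrt{\mathcal R}$ is then within $\sqrt\gamma$ of the radius given by the exact loss, in every dimension.

When risk aversion also stays away from one, the loss is comparable to a truncated sum of one-period defects along a $\mathbb Q$-path. We test each defect against an independent random threshold. The resulting audit raises an alarm with probability comparable to the normalized loss. About $1/\varepsilon$ audited paths thus resolve a loss of size $\varepsilon$, whereas plain Monte Carlo needs order $\varepsilon^{-2}$ paths just to evaluate $J(X)$ that accurately.

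**Relation to dual bounds.** Artificial-market duality under convex constraints is due to Cvitanić and Karatzas (1992). Building the dual from an approximate policy is the idea of Haugh, Kogan and Wang (2006), developed by Haugh and Jain (2007). Related bounds appear in Brown, Smith and Sun (2010), Bick, Kraft and Munk (2013), and Picarelli and Reisinger (2020). Jeon et al. (2026) bound the error of adjoint-based control recovery under local growth and stability hypotheses. Huh, Kim and Jeong (2026) prove convergence of adjoint policy iteration for power utility under alignment hypotheses. We know of no earlier market-independent bound on the ratio of a policy-induced residual to the true loss for general utilities.

At the optimum, $\mathbb Q$ is the measure used by Kramkov and Sîrbu (2006). The proof of Theorem 1 follows the conditional-gradient pattern, in which a damped step recovers a fixed share of a gap (Levitin and Polyak, 1966). A local rate $1-1/\gamma$ for alternating projections with a log-optimal step appears in Aboussalah (2026).

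**Relation to sampling and testing.** Scenario-tree bounds for multistage optimization grow exponentially with the horizon (Shapiro and Nemirovski, 2005). Şen, Hu and Kuhn (2026) survey this problem and improve the accuracy exponent for nested expectations. Huh's resolution theorem counts paths once a dual is given. Our counts start from the policy and the simulator alone.

We borrow several tools:

- the volume argument for universal portfolios (Cover, 1991; Blum and Kalai, 1999);
- in-sample optimism (Mak, Morton and Wood, 1999) and exchangeability as used in conformal prediction (Vovk, Gammerman and Shafer, 2005);
- Hellinger chain inequalities (Jacod and Shiryaev, 2003; Jayram, 2009);
- multiscale allocation of testing effort (Levin, 1987; Blanca et al., 2023);
- codes of large dual distance as hard instances (Ben-Sasson, Harsha and Raskhodnikova, 2005).

**Contributions.**

1. **A tight dual for every policy.** For convex markets with a $\mathbb Q$-numéraire and risk aversion in $[1,\gamma]$, Theorem 1 gives the factor $\gamma$. Theorem 2 shows that the bound is stable under approximation. In Itô markets this reduces dual learning to one weighted regression.

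2. **Exact feasibility from samples.** In frictionless discrete time, Theorem 3 builds a deflator from conditional $\mathbb Q$-samples. It is feasible at every sample size, and its guaranteed factor approaches $\gamma$.

3. **The cost of certification.** For risk aversion in $[\gamma_0,\gamma]$ with $\gamma_0>1$ and bounded policy weight, Theorems 5 and 6 give bounds of order $bnK^2/\varepsilon$ that match up to logarithms. The lower bound requires $n\gtrsim\log(K/\varepsilon)$ and is worst-case over constraint polytopes.

**Scope.** The duality results cover continuous and discrete rebalancing. They do not apply directly to Huh's log-Euler grid, whose attainable set need not be convex. Cost always means expected simulator calls. The constant in the fastest certificate is large and has not been optimized, and we report no experiments. The Electronic Companion contains all proofs.

## 2. Convex markets and simulator access

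**Assumption 1.** The utility $U:(0,\infty)\to\mathbb R$ is $C^2$, $U'>0$, and

$$
1\le\gamma_0\le-\frac{xU''(x)}{U'(x)}\le\gamma<\infty\qquad(x>0).
$$

This assumption is in force except in Propositions 1 and 2. Put $p=1-1/\gamma_0$ and $U^\star(v)=\sup_{x>0}\{U(x)-vx\}$.

Let $\mathcal X$ be a convex set of strictly positive random variables, the terminal wealths attainable from unit capital. Write $J(X')=\mathbb E\,U(X')$, with value $-\infty$ if the negative part is not integrable, and $V^\star=\sup_{\mathcal X}J$. Fix a deployed $X\in\mathcal X$ such that $U(X)$ and $XU'(X)$ are integrable. Define

$$
w=XU'(X),\qquad y=\mathbb Ew,\qquad \frac{d\mathbb Q}{d\mathbb P}=\frac wy,\qquad G=V^\star-J(X),\qquad g=\frac Gy .
$$

The normalized loss $g$ is, to first order, the proportional increase in terminal wealth that would compensate for using $X$.

A *deflator* is a random variable $H>0$ with $\mathbb E[HX']\le1$ for all $X'\in\mathcal X$. Fenchel's inequality gives

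$$
\mathcal R(H):=\mathbb E\,U^\star(yH)+y-J(X)\ge G .
$$

Any other positive scalar in place of $y$ also gives a valid bound. A *$\mathbb Q$-numéraire* is an $\widehat X\in\mathcal X$ with $\mathbb E_{\mathbb Q}[X'/\widehat X]\le1$ for all $X'\in\mathcal X$. See Karatzas and Kardaras (2007) for existence in constrained semimartingale markets.

**The discrete market.** Let $S_k$ be the whole history at date $k=0,\dots,K$. It takes values in a Borel space, $S_0$ is fixed, and its law is unaffected by trading. Let $\mathcal K\subset\mathbb R^n$ be nonempty, compact and convex. The gross return $R_{k+1}(a)$ of a portfolio $a$ is determined by $S_{k+1}$, is affine in $a$, and is strictly positive on $\mathcal K$.

A policy chooses $\pi_k(S_k)\in\mathcal K$ and has terminal wealth $\prod_{k<K}R_{k+1}(\pi_k)$. Averaging two policies with weights proportional to their current wealths shows that $\mathcal X$ is convex.

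Let $\widehat\pi_k$ be a conditionally log-optimal portfolio under $\mathbb Q$. As in Algoet and Cover (1988), it satisfies

$$
\mathbb E_{\mathbb Q}\!\left[\frac{R_{k+1}(a)}{R_{k+1}(\widehat\pi_k)}\,\Big|\,S_k\right]\le1\qquad(a\in\mathcal K).\tag{1}
$$

No moment condition is needed, since returns divided by the return of a fixed relative interior point of $\mathcal K$ are bounded above. Thus $\widehat X=\prod_kR_{k+1}(\widehat\pi_k)$ is a $\mathbb Q$-numéraire.

**Simulator access.** One *call* takes $S_0$, or any history returned earlier, and draws an independent successor. The auditor knows $U$, $\mathcal K$, $K$ and the deployed policy, and sees the returns along each history. The transition law is otherwise unknown. A *$(\Lambda,\varepsilon)$-certificate with confidence $1-\delta$* is an output $\bar g$ such that

$$
\Pr\big(g\le\bar g\le\Lambda g+\varepsilon\big)\ge1-\delta .
$$

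Suppose a bound $w\le B$ is known, and put $b=B/y$. Since $xU'(x)$ is nonincreasing, a floor on deployed wealth gives such a bound. To sample from $\mathbb Q(\cdot\mid S_k)$, simulate from $S_k$ to maturity, accept with probability $w/B$, and repeat until acceptance. If $S_k$ itself has law $\mathbb Q$, the expected number of calls is at most

$$
K\,\mathbb E_{\mathbb Q}\frac{B}{\mathbb E[w\mid S_k]}=bK.\tag{2}
$$

## 3. Policy-induced duality and exact feasibility

### 3.1 The induced deflator

**Theorem 1 (Tight induced dual).** *Suppose a $\mathbb Q$-numéraire $\widehat X$ exists. Set*

$$
\widehat H=\frac{w}{y\widehat X},\qquad X^+=\Big(1-\frac1\gamma\Big)X+\frac1\gamma\widehat X .
$$

*Then $\widehat H$ is a deflator, and*

$$
G\le\mathcal R(\widehat H)\le\gamma\,\big[J(X^+)-J(X)\big]\le\gamma G .
$$

A large residual is thus always the fault of the policy, and the feasible wealth $X^+$ demonstrates it. The theorem requires neither closeness to the optimum nor existence of an optimizer.

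**Proposition 1 (Sharpness).** *Let $U(x)=(x^{1-\gamma}-1)/(1-\gamma)$. Consider the cash policy in arbitrage-free one-period markets with two states and one stock, with $\mathcal K=[0,1]$ and $G>0$. The supremum of $\mathcal R(\widehat H)/G$ is $\gamma$ if $\gamma>1$ and is infinite if $0<\gamma<1$. Optimizing the dual scalar changes neither conclusion.*

### 3.2 Stability and learned duals

For a deflator $H$ and $\widetilde X\in\mathcal X$, define

$$
\mathcal L(H,\widetilde X)=\mathbb E_{\mathbb Q}\log\frac{w}{yH\widetilde X}\in[0,\infty].
$$

This is the duality gap of the pair for logarithmic utility under $\mathbb Q$. It vanishes at $(\widehat H,\widehat X)$.

**Theorem 2 (Stability).** *For every deflator $H$, every $\widetilde X\in\mathcal X$ and every $\eta\in(0,1]$,*

$$
\mathcal R(H)\le(1+\eta)\gamma G+\frac{86\gamma^3}{\eta}\,y\,\mathcal L(H,\widetilde X).
$$

As an application, consider a Brownian filtration on $[0,T]$ and wealth dynamics

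$$
dX_t/X_t=(r_t+\pi_t^\top\mu_t)\,dt+\pi_t^\top\sigma_t\,dW_t,\qquad \Sigma_t=\sigma_t\sigma_t^\top\succ0 .
$$

The coefficients are predictable, with $\int_0^T(|r|+\mu^\top\Sigma^{-1}\mu)\,dt<\infty$ almost surely. Admissible policies take values in a closed convex set $\mathcal K$ and satisfy $\int_0^T\pi^\top\Sigma\pi\,dt<\infty$ almost surely. Write $w/y=\mathcal E(\int u^\top dW)_T$, where $\mathcal E$ is the stochastic exponential.

**Corollary 1 (Dual learning by regression).** *Let $\tilde u$ be predictable with $\int_0^T|\tilde u|^2dt<\infty$ almost surely. Let $\widetilde X$ be the wealth of*

$$
\widetilde\pi_t=\operatorname*{arg\,max}_{a\in\mathcal K}\Big\{a^\top(\mu_t+\sigma_t\tilde u_t)-\tfrac12a^\top\Sigma_ta\Big\}.
$$

*Then $H=\mathcal E(\int\tilde u^\top dW)_T/\widetilde X$ is a deflator, and for $\eta\in(0,1]$,*

$$
\mathcal R(H)\le(1+\eta)\gamma G+\frac{43\gamma^3}{\eta}\,\mathbb E\Big[w\int_0^T|\tilde u_t-u_t|^2dt\Big].
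$$

For $\mathbb Q$-square-integrable $u$ and $\tilde u$, the last expectation is the excess risk of $\tilde u$ for the least-squares loss $w\big(\int|\tilde u|^2dt-2\int\tilde u^\top dW\big)$. This loss is computed from paths of the deployed policy.

### 3.3 A sampled deflator

Return to the discrete market. Given a path, draw $N-1$ extra successors from $\mathbb Q(\cdot\mid S_k)$ at each date, all independently. Policies do not observe these draws. Let $R^1=R_{k+1}$ be the realized return and $R^2,\dots,R^N$ the extra returns. Set

$$
a_k\in\operatorname*{arg\,max}_{a\in\mathcal K}\sum_{i=1}^N\log R^i(a),\qquad
H_N=\frac{w}{y\prod_kR_{k+1}(a_k)} .
$$

**Theorem 3 (Feasibility at every sample size).** *For every $N\ge1$, $H_N$ is a deflator. For $\eta\in(0,1]$,*

$$
\mathcal R(H_N)\le(1+\eta)\gamma G+\frac{86\gamma^3}{\eta}\,y\,\frac{K\,[1+n\log(N+1)]}{N}.
$$

Feasibility is exact because the realized return is included in the sample.

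## 4. A two-sided ledger for the loss

In the discrete market, define the one-period defect and its aggregate by

$$
\alpha_k=1-\mathbb E_{\mathbb Q}\!\left[\sqrt{\frac{R_{k+1}(\pi_k)}{R_{k+1}(\widehat\pi_k)}}\,\Bigg|\,S_k\right]\in[0,1],
\qquad
\mathfrak a=\mathbb E_{\mathbb Q}\Big[1-\prod_{k<K}(1-\alpha_k)\Big].
$$

Thus $\mathfrak a$ is the probability of at least one alarm when date $k$ raises an alarm with probability $\alpha_k$.

**Theorem 4 (Two-sided ledger).** *If $\gamma_0>1$, then*

$$
\frac{\mathfrak a}{4\gamma}\le g\le\frac{24\,\mathfrak a}{p}.
$$

Huh's ledger distributes the residual of a given dual over dates. Theorem 4 describes the true loss, with constants independent of the horizon.

## 5. From the ledger to near-optimal certification

### 5.1 The random-threshold audit

Fix $\varepsilon\in(0,1]$. Put $\varepsilon_0=p\varepsilon/216$, $\beta=\varepsilon_0/K$ and $L=C_0n\log(2n/\beta)$, where $C_0$ is a sufficiently large absolute constant. One audit has three steps.

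1. Draw a path from $\mathbb Q$ and independent uniforms $T_0,\dots,T_{K-1}$ on $(0,1)$. Set $t_k=\max\{T_k,\beta\}$.

2. At date $k$, draw $N_k=\lceil L/t_k\rceil$ fresh returns $R^i$ from $\mathbb Q(\cdot\mid S_k)$. Solve the concave program

$$
\mathcal T_k=\max_{a\in\mathcal K}\sum_{i=1}^{N_k}\log\Big(1+\frac15\,\frac{R^i(a)-R^i(\pi_k)}{R^i(a)+R^i(\pi_k)}\Big).
$$

3. Raise an alarm if $\mathcal T_k>N_kt_k/15$ for some $k$.

Small thresholds are expensive but rare, so each date uses only $\widetilde O(n)$ samples on average. Run $\lceil8\log(2/\delta)/\varepsilon_0\rceil$ independent audits, let $\hat q$ be the alarm frequency, and report

$$
\bar g=24\,(2\hat q+3\varepsilon_0)/p .
$$

**Theorem 5 (Certification cost).** *Consider any discrete market of Section 2. Suppose $\gamma_0>1$ and a bound $w\le B$ is known. Let $\varepsilon,\eta\in(0,1]$ and $\delta\in(0,1)$.*

*(i) The audit gives a $(3072\gamma/p,\ \varepsilon)$-certificate with confidence $1-\delta$. For an absolute constant $C$, its expected number of calls is at most*

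$$
C\,\frac{b\,nK^2}{p\,\varepsilon}\,\log^2\!\Big(\frac{2nK}{p\varepsilon}\Big)\log\frac2\delta .
$$

*(ii) The sampled deflator gives a $((1+\eta)\gamma,\ \varepsilon)$-certificate with confidence $1-\delta$. Its expected number of calls is at most*

$$
C(\gamma_0,\gamma)\,\frac{b\,nK^3}{\eta^2\varepsilon^2}\,\log\!\Big(\frac{2nK}{\eta\varepsilon}\Big)\log\frac2\delta .
$$

Neither bound involves the state dimension, moments of returns, or any property of the optimal policy.

**Remark 1 (Unbounded weights).** For part (i) it suffices that $\mathbb E(w-B)^+\le\varepsilon_0y$. The audit then uses $\min\{w,B\}$ in place of $w$. The factor, the resolution and the cost change by absolute constants only.

### 5.2 Lower bounds

**Theorem 6 (Matching lower bound).** *Fix any utility satisfying Assumption 1 with $\gamma_0>1$, and any $\Lambda\ge1$. There are $c,C>0$, depending only on $\gamma$ and $\Lambda$, with the following property. Let*

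$$
b\ge2,\qquad K\ge4,\qquad 0<\varepsilon\le c,\qquad n\ge C\log(K/\varepsilon).
$$

*There are a polytope $\mathcal K\subset\mathbb R^n$, a number $B$, and a family of discrete markets in which the policy $\pi\equiv0$ satisfies $w\le B\le by$. Every procedure that gives a $(\Lambda,\varepsilon)$-certificate with confidence $2/3$ throughout this family has worst-case expected cost at least*

$$
c\,\frac{b\,nK^2}{\varepsilon}.
$$

The construction explains the rate. The loss is spread over order $K$ dates, so detecting one coordinate of a hedging motive takes order $K/\varepsilon$ informative paths. A fixed fraction of the $n$ coordinates must be detected. Each informative path costs order $bK$ calls.

**Proposition 2 (Risk aversion below one).** *Let $U(x)=(x^{1-\gamma}-1)/(1-\gamma)$ with $0<\gamma<1$, and suppose $m=\lfloor(1-\gamma)K/16\rfloor\ge1$. Consider the cash policy in markets with one stock, $\mathcal K=[0,1]$, and gross stock returns in $\{1/2,3/2\}$. Here $w=1$. For any $\Lambda<\infty$ and $\varepsilon<1$, a $(\Lambda,\varepsilon)$-certificate with confidence $2/3$ requires at least $2^m/3$ expected calls in the worst case.*

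### 5.3 Policy regions and active faces

A loss certificate locates the optimal policy without a separate curvature estimate.

**Proposition 3 (Policy region).** *In the discrete market, suppose $V^\star<\infty$ is attained by $\pi^\star$. With $\zeta_k=R_{k+1}(\pi_k)/R_{k+1}(\pi_k^\star)$,*

$$
\mathbb E_{\mathbb Q}\min\Big\{1,\ \sum_{k<K}(\zeta_k-1-\log\zeta_k)\Big\}\le10\gamma\,g .
$$

Near $\zeta_k=1$ the summand is approximately $\frac12(\zeta_k-1)^2$. The left side is therefore a truncated squared distance under the deployed policy's own weighting.

In Huh's paired test for a binding constraint, the population margin is the relaxation gain minus the residual at the restart state. Applied from that state, Theorem 1 makes the margin positive whenever the relaxation gain exceeds $\gamma$ times the conditional loss.

## 6. Discussion and conclusion

In frictionless convex markets with risk aversion in $[1,\gamma]$, a tight dual needs only policy evaluation and one-period optimization. If risk aversion stays away from one and the policy weight is bounded, constant-factor certification costs $bnK^2/\varepsilon$ calls up to logarithms, and this is optimal in the range of Theorem 6.

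Three questions remain. We do not know whether the factor $(1+\eta)\gamma$ is attainable at that cost. The polytope in Theorem 6 is defined by exponentially many inequalities, so the dependence on $n$ for the simplex is unresolved. With proportional transaction costs, Theorems 1 and 2 still apply to the convex set of attainable wealths, but the numéraire is no longer myopic and the cost bounds do not follow.

---

# Electronic Companion

## S1. Elementary estimates

Assumption 1 gives

$$
\lambda^{-\gamma}\le U'(\lambda x)/U'(x)\le\lambda^{-\gamma_0}\qquad(\lambda\ge1),\tag{S1}
$$

with both inequalities reversed for $\lambda\le1$. In particular, $U'$ is a bijection of $(0,\infty)$ and $xU'(x)$ is nonincreasing. Integration gives

$$
\frac{1-e^{-\gamma z}}{\gamma}\le\frac{U(xe^z)-U(x)}{xU'(x)}\le z\qquad(z\in\mathbb R).\tag{S2}
$$

Fix $x>0$. Write $\langle z\rangle=\min\{|z|,1\}$ and $\lambda(z)=1+(e^z-1)/\gamma$, and define

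$$
\psi(z)=\frac{U^\star(U'(x)e^{-z})-U(x)}{xU'(x)}+1,\qquad
\phi(z)=\gamma\,\frac{U(\lambda(z)x)-U(x)}{xU'(x)},\qquad
F(z)=\psi(z)-1+e^{-z}.
$$

Inside expectations these functions are taken at $x=X$.

**Lemma S1.** *For all real $z$:*

*(a) $\psi(z)\le\phi(z)$;*

*(b) $F(z)\ge\langle z\rangle^2/(6\gamma)$;*

*(c) $0<\phi'(z)\le\gamma$ and $|\phi'(z)-1|\le2\gamma\langle z\rangle$;*

*(d) if $p>0$, then $\psi(z)\le(1-e^{-pz})/p$.*

*Proof.* Define $\xi$ by $U'(\xi)=U'(x)e^{-z}$. Then $\psi(0)=0$ and

$$
\psi'(z)=\frac{\xi U'(\xi)}{xU'(x)}=e^{-z}\,\frac\xi x .
$$

By (S1), $e^{z/\gamma}\le\xi/x\le e^{z/\gamma_0}$ for $z\ge0$, with both inequalities reversed for $z\le0$. Integrating the bound involving $\gamma_0$ proves (d).

For (a), let $\chi(z)=\gamma[U(xe^{z/\gamma})-U(x)]/(xU'(x))$. Its derivative is the first expression for $\psi'$, with $xe^{z/\gamma}$ in place of $\xi$. Since $xU'(x)$ is nonincreasing, $\psi'\le\chi'$ for $z\ge0$ and $\psi'\ge\chi'$ for $z\le0$. Hence $\psi\le\chi$. The arithmetic–geometric mean inequality gives $e^{z/\gamma}\le\lambda(z)$, so $\chi\le\phi$.

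For (b), note that $F(0)=0$ and $F'(z)=e^{-z}(\xi/x-1)$. For $z\ge0$ this is at least $e^{-z}z/\gamma$. For $z\le0$ we have $-F'(z)\ge e^{|z|}(1-e^{-|z|/\gamma})\ge|z|/\gamma$. Integrate and use $2e<6$.

For (c), write $\phi'(z)=e^zU'(\lambda x)/U'(x)$ with $\lambda=\lambda(z)$. If $z\le0$, then $e^{z/\gamma}\le\lambda\le1$, so $e^z\le\phi'\le1$. If $z\ge0$, then (S1) and Bernoulli's inequality give

$$
2-e^z\le\lambda^{-\gamma}\le\phi'\le e^z/\lambda\le\min\{e^z,\gamma\}.
$$

In both cases $|\phi'-1|\le\min\{|e^z-1|,\gamma\}\le2\gamma\langle z\rangle$. ∎

**Lemma S2 (Volume bound).** *Let $\nu$ be the uniform probability on a compact convex $\mathcal K\subset\mathbb R^n$, taken within its affine hull. For positive concave functions $f_1,\dots,f_N$ on $\mathcal K$,*

$$
\sup_{\mathcal K}\prod_if_i\le e(N+1)^n\int\prod_if_i\,d\nu .
$$

*Proof.* Fix $a\in\mathcal K$ and put $t=1/(N+1)$. The set $(1-t)a+t\mathcal K$ has measure at least $t^n$. On it, $\prod_if_i\ge(1-t)^N\prod_if_i(a)\ge e^{-1}\prod_if_i(a)$. ∎

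## S2. Full proofs

### S2.1 Proof of Theorem 1 and Proposition 1

For any deflator $H$, put $z=\log(w/(yHX))$. Then $yH=U'(X)e^{-z}$, so

$$
\mathcal R(H)/y=\mathbb E_{\mathbb Q}\psi(z),\qquad \mathbb E_{\mathbb Q}e^{-z}=\mathbb E[HX]\le1.\tag{S3}
$$

Since $\phi\ge\psi\ge1-e^{-z}$, the expectations of $\psi(z)$ and $\phi(z)$ are well defined.

The numéraire property says exactly that $\widehat H$ is a deflator. For this deflator, $z=\log(\widehat X/X)$ and $\lambda(z)X=X^+$. Lemma S1(a) gives

$$
\mathcal R(\widehat H)\le\mathbb E[w\phi(z)]=\gamma[J(X^+)-J(X)].
$$

Convexity gives $X^+\in\mathcal X$, which proves the theorem.

For the proposition, let cash have gross return one. Let the stock return $\rho$ equal $\rho_0>2$ with probability $t\in(0,1)$, and $1-t^2$ otherwise. Then $w=1$ and

$$
\mathbb E[1/\rho]=t/\rho_0+1/(1+t)\le1,
$$

so $\widehat X=\rho$. With the best dual scalar, the residual is

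$$
\frac{(\mathbb E\rho^{1/\gamma-1})^\gamma-1}{1-\gamma}
=\gamma t\,\frac{\rho_0^{1/\gamma-1}-1}{1-\gamma}+O(t^2).
$$

Also $0<G\le tU(\rho_0)$. As $t\downarrow0$, the lower limit of the ratio is therefore at least

$$
\gamma\,\frac{\rho_0^{1/\gamma-1}-1}{\rho_0^{1-\gamma}-1}.
$$

As $\rho_0\to\infty$, this tends to $\gamma$ if $\gamma>1$ and to infinity if $\gamma<1$. ∎

### S2.2 Proof of Theorem 2

We prove the stronger statement

$$
g\le\frac{\mathcal R(H)}y\le\bar\phi:=\mathbb E_{\mathbb Q}\phi(z)\le(1+\eta)\gamma g+\frac{86\gamma^3}{\eta}\mathcal L,\tag{S4}
$$

with $z$ as in (S3). Only the last inequality is new, and we may assume $g,\mathcal L<\infty$.

Put $s=\log(w/(yH\widetilde X))$ and $\ell(s)=e^{-s}-1+s$. Since $\mathbb E_{\mathbb Q}e^{-s}\le1$, we have $\mathbb E_{\mathbb Q}\ell(s)\le\mathcal L$. Moreover $\ell(s)\ge|s|\langle s\rangle/3$. For $s\le1$ this follows from Taylor's formula, and for $s\ge1$ from the monotonicity of $\ell(s)/s$. In particular, $s$ is $\mathbb Q$-integrable.

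We have $z-s=\log(\widetilde X/X)$, so $\lambda(z-s)X\in\mathcal X$ and $\mathbb E_{\mathbb Q}\phi(z-s)\le\gamma g$. As $\phi$ is $\gamma$-Lipschitz, $\bar\phi$ is finite. By Lemma S1(c),

$$
\phi(z)\le\phi(z-s)+s+2\gamma|s|\big(\langle z\rangle+\langle s\rangle\big).
$$

Let $\eta'=\eta/(1+\eta)\ge\eta/2$. Then

$$
2\gamma|s|\langle z\rangle\le\frac{\eta'}{6\gamma}\langle z\rangle^2+\frac{12\gamma^3}{\eta}|s|\langle s\rangle .
$$

This is Young's inequality when $|s|\le1$, and it follows from $\langle z\rangle\le1$ otherwise. With Lemma S1(b) we obtain

$$
\phi(z)\le\phi(z-s)+s+\eta'F(z)+\frac{42\gamma^3}{\eta}\ell(s).
$$

By (S3), $\mathbb E_{\mathbb Q}F(z)\le\mathbb E_{\mathbb Q}\psi(z)\le\bar\phi$. Taking expectations gives

$$
(1-\eta')\bar\phi\le\gamma g+43\gamma^3\mathcal L/\eta .
$$

Multiplying by $1+\eta\le2$ proves (S4). ∎

### S2.3 Proof of Corollary 1

The vector $\sigma^\top\widetilde\pi$ is the Euclidean projection of $\sigma^\top\Sigma^{-1}\mu+\tilde u$ onto $\sigma^\top\mathcal K$. That set contains $\sigma^\top\pi$ for the deployed policy, so $\widetilde\pi$ is admissible.

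Let $Z=\mathcal E(\int\tilde u^\top dW)$. For an admissible $\pi'$ with wealth process $X'$, Itô's formula shows that $ZX'/\widetilde X$ has relative drift

$$
(\pi'-\widetilde\pi)^\top(\mu+\sigma\tilde u-\Sigma\widetilde\pi)\le0 .
$$

The sign is the first-order condition for $\widetilde\pi$. A positive local supermartingale is a supermartingale, so $H$ is a deflator.

Under $\mathbb Q$, the process $W^{\mathbb Q}=W-\int u\,dt$ is a Brownian motion, and

$$
\log\frac{w}{yZ_T}=\int_0^T(u-\tilde u)^\top dW^{\mathbb Q}+\frac12\int_0^T|u-\tilde u|^2dt .
$$

If the last integral has infinite $\mathbb Q$-mean, there is nothing to prove. Otherwise $\mathcal L=\frac12\mathbb E_{\mathbb Q}\int_0^T|u-\tilde u|^2dt$, and Theorem 2 applies. ∎

### S2.4 Proof of Theorem 3

Work under $\mathbb Q$, and condition on $S_k$ and all extra draws of earlier dates. The returns $R^1,\dots,R^N$ are then independent and identically distributed. By strict concavity, the vector $(R^i(a_k))_{i\le N}$ is unique, so it is equivariant under permutations of the sample. For any fixed $a\in\mathcal K$, exchangeability and the first-order condition for $a_k$ give

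$$
\mathbb E\frac{R^1(a)}{R^1(a_k)}=\mathbb E\,\frac1N\sum_i\frac{R^i(a)}{R^i(a_k)}\le1 .
$$

Iterating over dates gives $\mathbb E_{\mathbb Q}\big[X'/\prod_kR_{k+1}(a_k)\big]\le1$ for all $X'\in\mathcal X$. Thus $H_N$ is a deflator.

Under the same conditioning, let $f_i(a)=R^i(a)/R^i(\widehat\pi_k)$. By (1), $\mathbb E\prod_if_i(a)\le1$ for each $a$. Lemma S2 and Jensen's inequality give

$$
\mathbb E\sum_i\log f_i(a_k)\le1+n\log(N+1).
$$

The summands have the same law. Their negative parts are integrable, by the first display with $a=\widehat\pi_k$. Summing over dates, we get

$$
\mathcal L(H_N,\widehat X)\le K[1+n\log(N+1)]/N .\tag{S5}
$$

Theorem 2 completes the proof. ∎

### S2.5 Proof of Theorem 4

All expectations in this proof are under $\mathbb Q$. Put

$$
Y_k=\prod_{j<k}\sqrt{R_{j+1}(\pi_j)/R_{j+1}(\widehat\pi_j)},\qquad h=1-\mathbb EY_K .
$$

The theorem follows from the two comparisons

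$$
h/\gamma\le g\le2h/p,\qquad h/12\le\mathfrak a\le4h.\tag{S6}
$$

*First comparison.* Let $z=\log(\widehat X/X)$ and $t=1/(2\gamma)$. The feasible wealth $(1-t)X+t\widehat X$ dominates $Xe^{tz}$. By (S2),

$$
g\ge\mathbb E(1-e^{-z/2})/\gamma=h/\gamma .
$$

For the upper bound, put $v=e^{-z}=Y_K^2$, so that $\mathbb Ev\le1$. We have

$$
v^p+p+(1-p)v\ge v^p+v^{1-p}\ge2\sqrt v .
$$

This rearranges to $(1-v^p)/p\le1-v+(1-\sqrt v)^2/p$. By (S3) and Lemma S1(d),

$$
g\le\mathbb E\psi(z)\le\frac{1-\mathbb Ev+\mathbb E(1-\sqrt v)^2}{p}=\frac{2h}p .
$$

*Second comparison.* We have $\mathbb E[Y_{k+1}\mid S_k]=Y_k(1-\alpha_k)$, so $h=\mathbb E\sum_{k<K}Y_k\alpha_k$. Both $Y$ and $Y^2$ are supermartingales.

Take independent uniforms $T_k$, independent of the path. Let $\tau$ be the first $k<K$ with $T_k\le\alpha_k$, and let $\tau=K$ if there is none. Then $\Pr(\tau<K)=\mathfrak a$. Given the uniforms, $\tau$ is a stopping time, so

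$$
\mathbb E(1-Y_\tau)^2\le2(1-\mathbb EY_\tau)\le2h .
$$

Put $I=\mathbb E[Y_\tau;\tau<K]$. The Cauchy–Schwarz inequality gives $|I-\mathfrak a|\le\sqrt{2h\mathfrak a}$. Also $I=\sum_{k<K}\mathbb E[Y_k\alpha_k;\tau\ge k]$, and hence

$$
0\le h-I\le\mathbb E\sum_{\tau\le k<K}Y_k\alpha_k=\mathbb E[Y_\tau-Y_K;\tau<K]\le I .
$$

Consequently,

$$
\mathfrak a\le h+\sqrt{2h\mathfrak a}\le2h+\mathfrak a/2,\qquad
h\le2\mathfrak a+2\sqrt{2h\mathfrak a}\le6\mathfrak a+h/2 .
$$

This proves (S6). ∎

### S2.6 Proof of Theorem 5 and Remark 1

*Step 1: the test at one date.* Fix $S_k$ and $t=t_k$, and write $N=N_k$ and $\alpha=\alpha_k$. Expectations in this step are under $\mathbb Q(\cdot\mid S_k)$. Define

$$
v=\frac{R(\pi_k)}{R(\widehat\pi_k)},\qquad s(a)=\frac{R(a)+R(\pi_k)}{2R(\pi_k)},\qquad d(a)=1-\frac1{s(a)} .
$$

The function $d$ is concave with values in $(-1,1)$, and $\mathcal T_k=\max_a\sum_i\log(1+d^i(a)/5)$. By (1), $\mathbb Ev\le1$ and $\mathbb E[v\,s(a)]\le1$. Since $1/s+vs\ge2\sqrt v$,

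$$
\mathbb E\,d(a)\le2\alpha\qquad(a\in\mathcal K).\tag{S7}
$$

Lemma S2 gives $\mathbb Ee^{\mathcal T_k}\le e(N+1)^ne^{2N\alpha/5}$. If $\alpha\le t/8$, Markov's inequality bounds the probability of an alarm by $e(N+1)^ne^{-Nt/60}$.

Next let $\hat d=d(\widehat\pi_k)=(1-v)/(1+v)$. Then

$$
\hat d\ge1-\sqrt v,\qquad \hat d-\frac{1-v}2=\frac{(1+v)\hat d^2}{2}\ge\frac{\hat d^2}2 .\tag{S8}
$$

Thus $\mathbb E\hat d\ge\alpha$ and $\mathbb E\hat d^2\le2\mathbb E\hat d$. It follows that

$$
\mathbb E\frac1{1+\hat d/5}\le1-\frac{\mathbb E\hat d}5+\frac{\mathbb E\hat d^2}{20}\le1-\frac\alpha{10},
$$

and so $\mathbb Ee^{-\mathcal T_k}\le e^{-N\alpha/10}$. If $\alpha\ge t$, the probability of no alarm is at most $e^{-Nt/30}$.

We have $Nt\ge L$ and $N\le1+L/\beta$. For large $C_0$, both error probabilities are therefore at most $\beta$.

*Step 2: the alarm probability.* Given the path, the tests at different dates are independent. Averaging over $T_k$, the probability $q_k$ of an alarm at date $k$ satisfies

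$$
\alpha_k-2\beta\le q_k\le\min\{1,8\alpha_k\}+\beta .
$$

The function $1-\prod_k(1-q_k)$ is nondecreasing and $1$-Lipschitz in each coordinate.

The function $r\mapsto1-\prod_k(1-r\alpha_k)^+$ vanishes at zero. It is concave on $[0,\infty)$, because a product of nonnegative nonincreasing convex functions is convex. Its value at $8$ is thus at most $8$ times its value at $1$. The overall alarm probability $q$ therefore satisfies

$$
\mathfrak a-2\varepsilon_0\le q\le8\mathfrak a+\varepsilon_0 .
$$

*Step 3: confidence and cost.* By Chernoff's bounds, with probability at least $1-\delta$ we have both $q\le2\hat q+\varepsilon_0$ and $\hat q\le2q+\varepsilon_0$. On that event,

$$
\mathfrak a\le2\hat q+3\varepsilon_0\le32\mathfrak a+9\varepsilon_0 .\tag{S9}
$$

Theorem 4 now gives $g\le\bar g\le3072\gamma g/p+\varepsilon$.

The sample sizes are independent of the path, and $\mathbb EN_k\le1+L(1+\log(1/\beta))$. By (2), one audit costs at most $bK(1+\sum_k\mathbb EN_k)$ expected calls. Multiplying by the number of audits proves (i).

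*Step 4: part (ii).* Constants in this step depend on $\gamma_0,\gamma$. Put $\eta_1=\eta/8$ and $\varepsilon_1=\varepsilon/8$. By (S4) and (S5), some

$$
N=O\Big(\frac{nK}{\eta\varepsilon}\log\frac{2nK}{\eta\varepsilon}\Big)
$$

gives $g\le\bar\phi\le(1+\eta_1)\gamma g+\varepsilon_1$ for the deflator $H_N$. Here $z=\sum_k\log\big(R_{k+1}(a_k)/R_{k+1}(\pi_k)\big)$ is observable.

By (S1),

$$
-(1-1/\gamma)^{-\gamma}\le\phi\le\gamma/(\gamma_0-1).
$$

Also $|\phi(z)|\le\gamma|z|$, so $|\phi(z)|\le C\langle z\rangle$. Lemma S1(b) and (S3) then give $\mathbb E_{\mathbb Q}\phi(z)^2\le C\bar\phi$.

Average $\phi(z)$ over $O(\log(2/\delta)/(\eta\varepsilon))$ independent $\mathbb Q$-paths to obtain $\hat\phi$. Bernstein's inequality gives $|\hat\phi-\bar\phi|\le\eta_1\bar\phi+\varepsilon_1$ with probability at least $1-\delta$. On that event, $(\hat\phi+\varepsilon_1)/(1-\eta_1)$ lies between $g$ and $(1+\eta)\gamma g+\varepsilon$. Each path costs at most $bK(1+KN)$ expected calls, which proves (ii).

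*Step 5: Remark 1.* Let $\mathbb Q'$ have density proportional to $\min\{w,B\}$. Its total variation distance from $\mathbb Q$ is at most $\varepsilon_0$, and the sampling cost (2) at most doubles. Define $h'$ and $\mathfrak a'$ from $\mathbb Q'$ and its numéraire.

The arguments for (S7) and (S8), applied to terminal wealths, give

$$
h\le\sup_{X'\in\mathcal X}\mathbb E_{\mathbb Q}\frac{X'-X}{X'+X}\le2h,
$$

and likewise for $\mathbb Q'$. The integrand is bounded by one in absolute value. Hence $h\le2h'+2\varepsilon_0$ and $h'\le2h+2\varepsilon_0$.

Inequality (S9) and the second comparison in (S6) do not involve $U$, so they hold for $\mathbb Q'$. On the confidence event, the output $[48(2\hat q+3\varepsilon_0)+4\varepsilon_0]/p$ therefore lies between $g$ and $C(\gamma g+\varepsilon_0)/p$, with $C$ absolute. ∎

### S2.7 Proof of Theorem 6

Normalize $U'(1)=1$. Since $\gamma_0>1$, there is $x_b<1$ with $x_bU'(x_b)=b$. Put $K_1=\lfloor K/2\rfloor$. The parameters $\kappa\in(0,1)$ and $\theta>0$ are chosen in Step 3, with $\theta^2K_1\le1$. Let $\Phi$ be the standard normal distribution function.

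*Step 1: the constraint set.* Choose $\varrho\in(0,1/2)$ with binary entropy at most $\kappa^2/4$ nats, and put $d=\lfloor\varrho n\rfloor$. Then $\sum_{i\le d}\binom ni\le e^{\kappa^2n/4}$.

Take $r$ with $e^{\kappa^2n/4}<2^r\le2e^{\kappa^2n/4}$. The greedy Gilbert–Varshamov construction gives $n$ vectors in $\mathbb F_2^r$, any $d$ of which are linearly independent. Evaluating all linear functionals on them and converting bits to signs gives a set $\mathcal C\subset\{\pm1\}^n$ with $|\mathcal C|\le2^r$. Any $d$ coordinates of a uniform element of $\mathcal C$ are independent fair signs. Define

$$
\mathcal K=\{a\in[-1,1]^n:\ |a^\top v|\le\kappa n\ \text{ for all }v\in\mathcal C\}.
$$

By Hoeffding's inequality, a uniform sign vector lies outside $\mathcal K$ with probability at most $4e^{-\kappa^2n/4}$.

*Step 2: the markets.* At each date $k<K_1$, the simulator draws $(i_k,\xi_k)$ uniformly from $\{1,\dots,n\}\times\{\pm1\}$ and sets

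$$
R_{k+1}(a)=1+\theta a_{i_k}\xi_k .
$$

Each history $s$ of length less than $K_1$ carries a hidden vector $v_s\in\{\pm1\}^n$. Define

$$
A_k=\theta\sum_{j<k}v_{S_j}(i_j)\,\xi_j,\qquad A=A_{K_1}.
$$

For every choice of hidden vectors, $(A_k)$ is a symmetric random walk with steps $\pm\theta$.

At date $K_1$ the simulator appends a uniform label from a large finite set. Each labeled history carries a hidden flag $f\in\{0,1\}$ and a hidden number $Z$. All later transitions are deterministic. All remaining returns equal one, except that the last equals $x_b$ for every portfolio if $f=1$ and $A+Z>0$.

A market is a fixed assignment of the hidden quantities. For $\pi\equiv0$ we have $w\in\{1,b\}$, so $B=b$ satisfies $w\le B\le by$.

We use two priors on markets. Under both, all hidden quantities are independent, flags are Bernoulli$(1/b)$, and the $Z$'s are standard normal. Under prior 0 the vectors are uniform on $\mathcal C$. Under prior 1 they are uniform on $\mathcal K\cap\{\pm1\}^n$.

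*Step 3: the losses.* Suppose first that the fraction of labels leading to the return $x_b$ is exactly $\Phi(A)/b$ at each history. Then

$$
\mathbb E[w\mid S_{K_1}]=\bar w(A):=1+(1-1/b)\Phi(A)\in[1,2].
$$

For $a$ determined by $S_k$,

$$
\mathbb E[w\,a_{i_k}\xi_k\mid S_k]=\frac{a^\top v_{S_k}}nD_k,\qquad
D_k=\tfrac12\mathbb E\big[\bar w(A_k+A'+\theta)-\bar w(A_k+A'-\theta)\mid S_k\big],
$$

where $A'=A-A_{k+1}$. Clearly $0\le D_k\le\theta$. By Chebyshev's inequality, $|A_k+A'|\le2$ with probability at least $3/4$. Hence $\mathbb ED_k\ge c_0\theta$ for an absolute $c_0>0$.

Under prior 0, the upper bound in (S2), the inequality $\log(1+x)\le x$ and the definition of $\mathcal K$ give

$$
g\le G\le\kappa\theta^2K_1 .
$$

Under prior 1, the policy $\lambda v_{S_k}$ is feasible for $0<\lambda\le1/2$. Its log wealth relative to $X$, denoted $z$, satisfies $|z-\lambda A|\le\lambda^2\theta^2K_1$. By the lower bound in (S2), its gain is at least

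$$
\mathbb E\Big[\bar w(A)\Big(z-\frac\gamma2z^2e^{\gamma|z|}\Big)\Big]\ge(c_0\lambda-C_\gamma\lambda^2)\,\theta^2K_1 .
$$

Here we used $\mathbb E[\bar w(A)A]=\theta\sum_k\mathbb ED_k$, and that $A$ is sub-Gaussian with variance proxy $\theta^2K_1\le1$. Choosing $\lambda$ small and using $y\le2$ gives $g\ge c_\gamma\theta^2K_1$ for some $c_\gamma\in(0,1)$.

Now set

$$
\theta^2K_1=3\varepsilon/c_\gamma,\qquad\kappa=c_\gamma/(6\Lambda),
$$

assuming $\varepsilon\le c_\gamma/3$. The two bounds become $g\le\varepsilon/(2\Lambda)$ and $g\ge3\varepsilon$.

In the actual markets, $g$ depends on the flags and the $Z$'s only through finitely many label frequencies, and it is continuous in them. By the law of large numbers, a large enough label set gives $g\le\varepsilon/\Lambda$ under prior 0 and $g>2\varepsilon$ under prior 1, each with probability at least $0.99$. Comparing a certificate with $2\varepsilon$ therefore distinguishes the priors with advantage at least $1/3-0.02$.

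*Step 4: reduction to Gaussian queries.* Suppose the procedure uses at most $\mathsf N$ expected calls in every market. Reaching maturity from a new labeled history takes at least $K/2$ calls, counting the call that draws the label. These calls serve no other labeled history. Each newly completed history has $f=1$ with probability $1/b$, independently of everything seen before. Only such completions depend on the hidden vectors.

By Markov's inequality, under either prior there are at most

$$
m=\lfloor200\,\mathsf N/(bK)\rfloor
$$

such completions, with probability at least $0.99$. We thus obtain a test with advantage greater than $1/4$ that makes at most $m$ adaptive queries. Each query names a history of length $K_1$ and receives its value of $A$ plus fresh standard normal noise.

*Step 5: indistinguishability.* We show that no such test exists if

$$
m\le\varrho^3n/(32\theta^2).\tag{S10}
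$$

Pass from one prior to the other by changing one depth at a time. To compare two consecutive hybrids, condition on the vectors at all other depths. A query then amounts to observing $\theta v_s(i)$ plus standard normal noise, for a chosen node $s$ at the changed depth and a chosen coordinate $i$.

At most $m$ such nodes are touched. We may draw $m$ independent vectors in advance and assign them in order of first use. Replacing the uniform law on $\mathcal K\cap\{\pm1\}^n$ by the uniform law on $\{\pm1\}^n$ costs at most $4me^{-\kappa^2n/4}$ in total variation.

Let $m_0=\lfloor\varrho^2/(16\theta^2)\rfloor$. The two possible laws of the first $m_0$ observations of a coordinate have total variation distance $\tau\le\theta\sqrt{m_0}\le\varrho/4$. They can be written as $(1-\tau)P_0+\tau P_\pm$ with a common $P_0$. These observations can therefore be simulated by marking every coordinate independently with probability $\tau$ and reading only the marked signs.

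When a coordinate is queried for the $(m_0+1)$st time, read its sign as well. By (S10), this happens at most $m/(m_0+1)\le\varrho n/2$ times.

By Hoeffding's inequality, the probability that some vector has more than $\varrho n/2$ marks is at most $me^{-\varrho^2n/8}$. The marks are independent of the vectors. Outside this event, at most $d$ coordinates of each vector are read. Even with adaptive choices, they are independent fair signs under both laws.

Summing over depths, the advantage is at most

$$
Km\big(4e^{-\kappa^2n/4}+e^{-\varrho^2n/8}\big).
$$

Under (S10) we have $m\le nK/\varepsilon$, so this is below $1/4$ when $n\ge C\log(K/\varepsilon)$. Hence (S10) fails. Since $\theta^{-2}=c_\gamma K_1/(3\varepsilon)$, we conclude that $\mathsf N\ge c\,bnK^2/\varepsilon$. ∎

### S2.8 Proof of Proposition 2

In the base market, the two stock returns are equally likely at every history. Every wealth process is then a martingale, so $g=0$.

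For each word $\omega$ of $m$ returns, define a second market. It agrees with the base market, except that after the prefix $\omega$ each remaining return equals $3/2$ with probability $3/4$. The expected log return there exceeds $1/8$. Holding the stock only after $\omega$ gives, by Jensen's inequality,

$$
g\ge2^{-m}\big(e^{(1-\gamma)(K-m)/8}-1\big)\ge2^{-m}\big(e^{15m/8}-1\big)\ge1 .
$$

A certificate must therefore distinguish the two markets with advantage at least $1/3$. They can be coupled until a call is made at a history with prefix $\omega$. So in the base market, each $\omega$ receives such a call with probability at least $1/3$. Summing over the $2^m$ words proves the claim. ∎

### S2.9 Proof of Proposition 3

Let $X^\star$ be the optimal wealth, and put $w^\star=X^\star U'(X^\star)$ and $\Delta=U'(X^\star)(X-X^\star)$. Apply monotone convergence to the difference quotients along the segment from $X^\star$ to $X$. This shows that $\Delta$ is integrable and $\mathbb E\Delta\le0$. Therefore

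$$
\mathsf B:=U(X^\star)-U(X)+\Delta\ge0,\qquad\mathbb E\,\mathsf B\le G .
$$

The weight $w^\star$ is integrable, because $w^\star\le2^{\gamma-1}w$ when $X^\star\ge X/2$, and $w^\star\le\Delta$ otherwise. Toward any $X'\in\mathcal X$, difference quotients with step at most $1/2$ are bounded below by $-2^\gamma w^\star$. Hence

$$
\mathbb E[w^\star(X'/X^\star-1)]\le0 .
$$

Take $X'=X^\star\zeta_k$, which follows $\pi^\star$ except at date $k$. This gives $\mathbb E[w^\star(\zeta_k-1)]\le0$. With $\mathcal D=\sum_k(\zeta_k-1-\log\zeta_k)$, inequality (S2) yields

$$
G\ge\mathbb E[w^\star\log(X^\star/X)]\ge\mathbb E[w^\star\mathcal D].
$$

On the event $\{U'(X^\star)\ge U'(X)/2\}$ we have $w\le2w^\star$. On its complement, (S1) gives $X^\star/X>2^{1/\gamma}\ge1+1/(2\gamma)$, so

$$
\mathsf B=\int_X^{X^\star}\big(U'(x)-U'(X^\star)\big)dx\ge w\int_0^{1/(2\gamma)}\Big(\frac12-\gamma t\Big)dt=\frac w{8\gamma}.
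$$

Thus $\mathbb E[w\min\{1,\mathcal D\}]\le2G+8\gamma G\le10\gamma G$. Dividing by $y$ completes the proof. ∎
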